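# SIMULTANEOUS SPARSE APPROXIMATION WITHOUT THE EXACT RECOVERY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp proved that a convex relaxation finds the significant atoms shared by several signals, and no others, when the total correlation of each atom with the residual is small. His bound allows arbitrary noise and does not depend on the number of signals. It requires the exact recovery condition, which limits a typical dictionary in dimension $d$ to about $\sqrt d$ active atoms.

We replace this condition by the null space property. For restricted isometries, the sparsity may then be nearly proportional to $d$. For each such dictionary, our error is within an absolute constant of the best that any method can guarantee. None of the usual mixed-norm relaxations achieves this. Our method uses a semidefinite program to search a family of Euclidean relaxations. A second method retains Tropp's conclusions exactly, under a weaker hypothesis on a single index set.

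*Key words and phrases.* Convex relaxation, multiple measurement vectors, null space property, semidefinite programming, simultaneous sparse approximation.

## 1. Introduction

We study the following task.

> *Several signals are approximated by the same few atoms, and no atom has a large total correlation with what remains. Find the atoms that matter, and do not report any atom that is absent.*

Let the columns of $\Phi$ be unit-norm atoms, and let the $K$ columns of $S$ be signals. For a set $\Lambda$ of linearly independent atoms, let $A_\Lambda=\Phi_\Lambda C_\Lambda$ be the least-squares approximation of $S$. Write $\|\cdot\|_{\infty,\infty}$ for the largest absolute row sum, and put
$$
\mathrm{ERC}(\Lambda)=1-\max_{\omega\notin\Lambda}\|\Phi_\Lambda^\dagger\varphi_\omega\|_1,
\qquad
\kappa(\Lambda)=\|(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\|_{\infty,\infty}.
$$
Tropp's theorem [Tro06, Thm. 5.1] concerns the minimizer $B_\star$ of $\frac12\|S-\Phi B\|_{\mathrm F}^2+\gamma\sum_\omega\max_k|b_{\omega k}|$. It states that
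$$
\|\Phi^*(S-A_\Lambda)\|_{\infty,\infty}\le\gamma\,\mathrm{ERC}(\Lambda)\tag{1.1}
$$
implies
$$
\operatorname{rowsupp}(B_\star)\subset\Lambda
\qquad\text{and}\qquad
\|B_\star-C_\Lambda\|_{\infty,\infty}\le\gamma\,\kappa(\Lambda).\tag{1.2}
$$

The theorem is silent once $\mathrm{ERC}(\Lambda)$ is negative. Restricted isometry arguments reach much larger supports, but they measure rows in the Euclidean norm. Converting to absolute row sums costs a factor $\sqrt K$, and we will see that the Euclidean relaxation really incurs this loss.

We remove the exact recovery condition without paying that factor. Suppose that the restricted isometry constant of $\Phi$ satisfies $\delta_{2m}\le0.6$. By solving polynomially many convex programs, we compute a matrix $B_\star$ with the following property. If $|\Lambda|\le m$ and $\|\Phi^*(S-A_\Lambda)\|_{\infty,\infty}\le\gamma$, then
$$
\operatorname{rowsupp}(B_\star)\subset\Lambda
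\qquad\text{and}\qquad
\|B_\star-C_\Lambda\|_{\infty,\infty}\le c\,\gamma\max_{|T|\le m}\kappa(T),
$$
where $c$ is an absolute constant. The full result needs only the null space property and covers every absolute norm on the rows. It also replaces $\max\kappa(T)$ by a quantity that no method can improve.

**1.1. Outline.** Section 2 fixes notation. Section 3 shows that mixed norms are inadequate and describes our relaxation. Section 4 contains the lemmata. Section 5 proves the main theorem and a matching lower bound. Section 6 obtains (1.2), with no change in the constant, from a hypothesis weaker than (1.1). Section 7 discusses earlier work and the sources of our tools.

## 2. Notation

We work over $\mathbb C$, and the arguments also apply over $\mathbb R$. The dictionary consists of $N$ unit vectors $\varphi_\omega\in\mathbb C^d$, with Gram matrix $G=\Phi^*\Phi$. Throughout, $1\le m\le N$ and $\gamma>0$.

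A coefficient matrix $B$ has $N$ rows $b_\omega\in\mathbb C^K$. Its row-support is the set of indices of its nonzero rows. The matrix $B|_T$ keeps the rows in $T$ and sets the others to zero. For a vector, we write $h_T$. We pad $C_\Lambda$ with zero rows when convenient, and we take $A_\emptyset=0$ and $C_\emptyset=0$.

Fix a norm $\|\cdot\|$ on $\mathbb C^K$ that depends only on the moduli of the entries and gives each coordinate vector norm one. Its dual $\|\cdot\|_*$ has the same properties. Both norms are monotone in the moduli and lie between the $\ell_\infty$ and $\ell_1$ norms. Define
$$
\|B\|_{\mathrm{row}}=\max_\omega\|b_\omega\|.
$$
Tropp's setting is $\|\cdot\|=\|\cdot\|_1$, for which $\|B\|_{\mathrm{row}}=\|B\|_{\infty,\infty}$.

The dictionary has the *null space property of order $m$*, with constants $\theta\in(0,1]$ and $\beta>0$, if
$$
2\|h_T\|_1\le(1-\theta)\|h\|_1+\beta\|\Phi h\|_2
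\qquad\text{for all }h\in\mathbb C^N\text{ and }|T|\le m.\tag{2.1}
$$
Such constants exist exactly when $2\|v_T\|_1<\|v\|_1$ for all nonzero $v\in\ker\Phi$ and all $|T|\le m$. To obtain them, choose $\theta$ by compactness and write $h=v+\Phi^\dagger\Phi h$. This kernel condition is necessary and sufficient for $\ell_1$ minimization to recover every $m$-sparse vector from one noiseless signal [FR13, Thm. 4.5]. It forces any $m$ atoms to be linearly independent.

We also use
$$
\delta_s=\max_{|T|\le s}\|\Phi_T^*\Phi_T-I\|_{2,2},
\qquad
u=\max_{|T|\le m}\|\Phi_T\|_{2,2}^2,
$$
where $\|\cdot\|_{2,2}$ is the spectral norm. Finally, two moduli measure how large a coefficient can be when all correlations are small:
$$
M_m=\max\{\|h\|_\infty:\ \|Gh\|_\infty\le1,\ \|h\|_0\le m\},
$$
$$
W(L)=\max\{\|h\|_\infty:\ \|Gh\|_\infty\le1,\ \|h\|_1\le L\}.
$$
A vector supported on $T$ satisfies $h_T=(\Phi_T^*\Phi_T)^{-1}(Gh)_T$. Hence
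$$
M_m\le\max_{|T|\le m}\kappa(T).\tag{2.2}
$$
The number $W(L)$ can be computed by $N$ convex programs, each of which maximizes one $\operatorname{Re}h_\omega$.

## 3. Convex Relaxation

**3.1. The Combinatorial Problem.** Consider the closed convex set
$$
\mathcal F=\{B:\ \|\Phi^*(S-\Phi B)\|_{\mathrm{row}}\le\gamma\}.
$$
We are told that $\mathcal F$ contains a matrix $C$ with at most $m$ nonzero rows. We wish to approximate every row of $C$ without searching over supports.

**3.2. Mixed Norms Do Not Suffice.** The convex relaxations in [Tro06, Sec. 7] that promote row-sparsity lead to the programs
$$
\min_B\ \tfrac12\|S-\Phi B\|_{\mathrm F}^2+t\sum\nolimits_\omega\|b_\omega\|_q,
\qquad 1\le q\le\infty.\tag{3.1}
$$

**Proposition 3.1.** *Fix $q\in[1,\infty]$ and $R>0$. There exist an integer $m$, a dictionary with $\delta_{2m}\le\frac12$, a set $\Lambda$ of $m$ atoms, a signal matrix $S$, and a number $\gamma>0$ such that*

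- *$\|\Phi^*(S-A_\Lambda)\|_{\infty,\infty}\le\gamma$, and*
- *for every $t>0$, every minimizer $B$ of (3.1) satisfies $\|B-C_\Lambda\|_{\infty,\infty}\ge R\,\gamma\max_{|T|\le m}\kappa(T)$.*

*The second conclusion persists if any rows of $B$ are set to zero.*

*Proof.* First let $q\le2$. The atoms are the coordinate vectors $e_1,\dots,e_n$ and $\varphi_0=n^{-1/2}\sum_je_j$, with $n\ge4$. Take $m=1$, $\Lambda=\{0\}$, and $S=I_n$. Then $\delta_2=n^{-1/2}$, and $\kappa(T)=1$ for singletons. The residual is $I-\varphi_0\varphi_0^*$, so we may take $\gamma=2$. The only nonzero row of $C_\Lambda$ is $\varphi_0^*$, whose absolute sum is $\sqrt n$.

Put $t'=\min\{t,1\}$. Consider the matrix with rows $b_j=(1-t')e_j^*$ and $b_0=0$. Its residual is $t'I$, whose correlation with the atom $\varphi_\omega$ is $t'\varphi_\omega^*$. The conjugate exponent $q'$ satisfies $\|\varphi_0\|_{q'}\le1$, so this matrix meets the optimality conditions for (3.1).

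All minimizers have the same residual. If $q<2$, then $\|\varphi_0\|_{q'}<1$, which forces $b_0=0$ in each of them. If $q=2$, each minimizer has rows $w_\omega\varphi_\omega^*$ with $w_\omega\ge0$, and $\sum w_\omega\varphi_\omega\varphi_\omega^*=(1-t')I$. The off-diagonal entries give $w_0=0$. Thus the error is at least $\sqrt n=\sqrt K$, and $n$ is arbitrary.

Now let $q>2$. Take $\Phi=[\,I_d\ \ U\,]$, where $U$ is $d\times m$ with independent uniform entries $\pm d^{-1/2}$. For $r\ge m$, the singular values of an $r\times m$ random sign matrix lie within $c(\sqrt m+z)$ of $\sqrt r$, except with probability $2\exp(-z^2)$ [Ver18, Thm. 4.6.1]. Apply this fact to $\sqrt d\,U$ and to all of its submatrices with $2m$ rows, taking $z^2=4m\log(\mathrm ed/2m)$. A union bound yields a realization with
$$
\delta_{2m}\le\|U^*U-I\|_{2,2}+\max_{|T|=2m}\big\|U|_T\big\|_{2,2}\le\tfrac12,
$$
provided that $d=c_0m$ for a large absolute constant $c_0$.

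Let $\Lambda$ index the columns of $U$, and take $S=aU$ and $\gamma=1$. Then $C_\Lambda=aI$, and the residual is zero. The coordinate vectors also represent $S$ exactly, with mixed norm $a\sqrt d\,m^{1/q}$. No minimizer of (3.1) has a larger mixed norm. For large $m$, some $\lambda\in\Lambda$ therefore satisfies
$$
\|b_\lambda\|_q\le a\sqrt{c_0}\,m^{1/q-1/2}\le a/2.
$$
The error in that row is at least $a/2$, and $a$ is arbitrary. In both cases, setting the offending row to zero preserves the lower bound. ∎

**3.3. A Family of Euclidean Relaxations.** If $\|x\|_*\le1$, then $Sx$ is a single signal with sparse coefficient vector $Cx$ and residual correlations at most $\gamma$. We would like one matrix $B$ for which $Bx$ estimates $Cx$ for every such $x$. In Tropp's setting, this includes all $2^K$ signed sums of the signals.

We enlarge the collection of matrices $xx^*$ to a convex set that we can search. For a $K\times K$ matrix $Q$ with rows $q_1,\dots,q_K$, define
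$$
\mathcal Q=\big\{Q\succeq0:\ \big\|(\|q_1\|_*,\dots,\|q_K\|_*)\big\|_*\le1\big\}.
$$
This set is compact, and it is convex because the dual norm is monotone. For $Q\in\mathcal Q$, put
$$
\|z\|_Q=(zQz^*)^{1/2},\qquad
J_Q(B)=\sum\nolimits_\omega\|b_\omega\|_Q,\qquad
\operatorname{tail}_Q(B)=\min_{|T|\le m}J_Q(B|_{T^c}).
$$
Let $B_Q$ be any minimizer of $J_Q$ over $\mathcal F$. One exists when $\mathcal F$ is nonempty. Indeed, $J_Q(B)$ is a norm of $BQ^{1/2}$, and $\mathcal FQ^{1/2}$ is closed because it is the sum of a compact set and a subspace.

The key observation is that **$\operatorname{tail}_Q(B)$ is concave in $Q$**, since it is a minimum of concave functions. We can therefore find the Euclidean seminorm in which a given matrix looks least sparse.

**Algorithm A.** The inputs are $\Phi,S,\gamma,m,\theta,\beta$. Set
$$
\varepsilon=4\beta^2\gamma/\theta^2
\qquad\text{and}\qquad
L=14\beta^2/\theta^3.
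$$

1. Start from $B=B_{I/K}$.
2. Find $Q\in\mathcal Q$ that maximizes $\operatorname{tail}_Q(B)$. If the maximum is at most $3\varepsilon$, go to Step 4.
3. Compute $B_Q$. Replace $B$ by its Frobenius-norm projection onto $\{B'\in\mathcal F:J_Q(B'-B_Q)\le\varepsilon\}$. Return to Step 2.
4. Set to zero every row with $\|b_\omega\|\le2\gamma W(L)$. Output the result $B_\star$.

Every optimization here is convex. In Tropp's setting, Step 2 is the semidefinite program
$$
\max_{Q,v,t}\ \sum\nolimits_\omega v_\omega-mt
\quad\text{subject to}\quad
0\le v_\omega\le t,\quad v_\omega^2\le b_\omega Qb_\omega^*,\quad Q\succeq0,\quad Q_{kk}\le1,
$$
and the other optimizations are second-order cone programs. As in [Tro06], we treat convex programs as solved exactly.

## 4. Lemmata

Throughout this section, (2.1) holds, and $C\in\mathcal F$ has row-support in a set $\Lambda$ with $|\Lambda|\le m$.

**4.1. The Euclidean Seminorms.** We first check that enlarging the family has not enlarged the noise.

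**Lemma 4.1.** *Every $Q\in\mathcal Q$ satisfies $\|z\|_Q\le\|z\|$ for all $z$. The set $\mathcal Q$ contains $I/K$, as well as $xx^*$ whenever $\|x\|_*\le1$.*

*Proof.* Two applications of duality give
$$
zQz^*\le\sum\nolimits_k|z_k|\,|q_kz^*|\le\|z\|\sum\nolimits_k|z_k|\,\|q_k\|_*\le\|z\|^2.
$$
For $I/K$, the expression in the definition of $\mathcal Q$ is $\|(1/K,\dots,1/K)\|_*\le1$. For $xx^*$, it equals $\|x\|_*^2$. ∎

The null space property passes from vectors to each of these seminorms.

**Lemma 4.2.** *For every coefficient matrix $H$, every $Q\in\mathcal Q$, and every $|T|\le m$,*
$$
2J_Q(H|_T)\le(1-\theta/2)\,J_Q(H)+(\beta^2/\theta)\,\|GH\|_{\mathrm{row}}.
$$

*Proof.* Let $g$ be a standard Gaussian vector. Then $\mathbb E|zg|=c_1\|z\|_2$, where $c_1=\sqrt\pi/2$ in the complex case and $c_1=\sqrt{2/\pi}$ in the real case. Apply (2.1) to $HQ^{1/2}g$, take expectations, and divide by $c_1\ge1/\sqrt2$. Jensen's inequality gives
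$$
2J_Q(H|_T)\le(1-\theta)J_Q(H)+\sqrt2\,\beta\,\|\Phi HQ^{1/2}\|_{\mathrm F}.
$$
By the Cauchy–Schwarz inequality and Lemma 4.1,
$$
\|\Phi HQ^{1/2}\|_{\mathrm F}^2=\sum\nolimits_\omega(GH)_\omega\,Q\,h_\omega^*\le J_Q(H)\,\|GH\|_{\mathrm{row}}.
$$
Finish with the inequality $\sqrt2\,\beta\sqrt{ab}\le\theta a/2+\beta^2b/\theta$. ∎

**4.2. Two Certificates of Accuracy.** A feasible matrix is close to $C$ if its objective value is small, and also if its tail is small.

**Lemma 4.3.** *For $B\in\mathcal F$ and $Q\in\mathcal Q$,*
$$
J_Q(B-C)\le\varepsilon+\frac2\theta\,\min\big\{J_Q(B)-J_Q(C),\ \operatorname{tail}_Q(B)\big\}.
$$
*In particular, $J_Q(B_Q-C)\le\varepsilon$.*

*Proof.* Put $H=B-C$, so that $\|GH\|_{\mathrm{row}}\le2\gamma$. The triangle inequality gives $J_Q(B)\ge J_Q(C)-J_Q(H|_\Lambda)+J_Q(H|_{\Lambda^c})$. Therefore
$$
J_Q(H)\le2J_Q(H|_\Lambda)+J_Q(B)-J_Q(C).
$$
Next, let $T$ attain the minimum that defines $\operatorname{tail}_Q(B)$. Since $H=B$ outside $\Lambda$,
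$$
J_Q(H)\le J_Q(H|_\Lambda)+J_Q(H|_T)+\operatorname{tail}_Q(B).
$$
Lemma 4.2 bounds both $2J_Q(H|_\Lambda)$ and $J_Q(H|_\Lambda)+J_Q(H|_T)$ by $(1-\theta/2)J_Q(H)+2\beta^2\gamma/\theta$. Rearranging proves the inequality. The last assertion follows from $J_Q(B_Q)\le J_Q(C)$. ∎

**4.3. Termination.** The first certificate forces the algorithm to make progress. The second shows that its final iterate is accurate.

**Lemma 4.4.** *Algorithm A executes Step 3 at most $NK^2$ times. The matrix $B$ that reaches Step 4 satisfies*
$$
\|B-C\|_{\mathrm{row}}\le2\gamma W(L).
$$

*Proof.* By Lemma 4.3, the initial matrix satisfies
$$
\|B-C\|_{\mathrm F}\le\sqrt K\,J_{I/K}(B-C)\le\sqrt K\,\varepsilon.
$$
Suppose that Step 3 moves $B$ to $B'$. The closed convex set in that step contains $C$, again by Lemma 4.3. Hence
$$
\|B'-C\|_{\mathrm F}^2\le\|B-C\|_{\mathrm F}^2-\|B-B'\|_{\mathrm F}^2.\tag{4.1}
$$
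Both $B'$ and $C$ lie within $\varepsilon$ of $B_Q$ in the seminorm $J_Q$, so $J_Q(B'-C)\le2\varepsilon$. On the other hand,
$$
J_Q(B-C)\ge J_Q(B|_{\Lambda^c})\ge\operatorname{tail}_Q(B)>3\varepsilon.
$$
Together with Lemma 4.1, these bounds give
$$
\varepsilon<J_Q(B-B')\le\sum\nolimits_\omega\|b_\omega-b'_\omega\|_1\le\sqrt{NK}\,\|B-B'\|_{\mathrm F}.
$$
By (4.1), each execution lowers the squared distance to $C$ by more than $\varepsilon^2/(NK)$. That squared distance starts at no more than $K\varepsilon^2$, which proves the first claim.

At termination, $B\in\mathcal F$ and $\operatorname{tail}_Q(B)\le3\varepsilon$ for *every* $Q\in\mathcal Q$. Lemma 4.3 yields $J_Q(B-C)\le7\varepsilon/\theta=2\gamma L$. Take $Q=xx^*$ with $\|x\|_*\le1$, and use the feasibility of $B$ and $C$, to obtain
$$
\|(B-C)x\|_1\le2\gamma L
\qquad\text{and}\qquad
\|G(B-C)x\|_\infty\le2\gamma.
$$
Thus $\|(B-C)x\|_\infty\le2\gamma W(L)$. Maximize over $x$. ∎

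**4.4. Sparse Extremal Vectors.** It remains to compare the computable modulus $W$ with the combinatorial modulus $M_m$.

**Lemma 4.5.** *We have $W(m/3u)\le M_m$. Consequently, $W(L)\le(3uL/m)\,M_m$ for $L=14\beta^2/\theta^3$.*

*Proof.* For a vector $h$ that attains $W(m/3u)$, let $D$ be its support and let $E=\{\omega:|(Gh)_\omega|=1\}$. Among these vectors, choose one that maximizes $|E|-|D|$. Fix an index $\lambda$ with $|h_\lambda|=\|h\|_\infty$.

Every $E'\subset E$ with $|E'|\le m$ satisfies
$$
|E'|=\|\Phi_{E'}^*\Phi h\|_2^2\le u\|\Phi h\|_2^2\le u\|h\|_1\|Gh\|_\infty\le m/3.
$$
Hence $|E|\le\lfloor m/3\rfloor$.

Suppose that $|D|>2|E|+1$. Write $v\circ h$ for the entrywise product. The conditions $v_\lambda=0$ and $(G(v\circ h))_E=0$ impose at most $2|E|+1$ real linear equations on $v\in\mathbb R^D$. Choose a nonzero solution, with its sign arranged so that $\sum v_\omega|h_\omega|\le0$. Some entry of $v$ is then negative.

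Consider $h+t\,(v\circ h)$, and increase $t$ from zero until a coordinate in $D$ vanishes or a correlation outside $E$ reaches modulus one. Along this path, the $\ell_1$ norm does not increase, while $h_\lambda$ and the correlations in $E$ stay fixed. The endpoint is a maximizer with a larger value of $|E|-|D|$, a contradiction.

We conclude that $|D|\le2\lfloor m/3\rfloor+1\le m$, and so $\|h\|_\infty\le M_m$.

For the second claim, apply (2.1) to the indicator of a set of $m$ atoms. This gives $u\beta^2\ge m$, whence $L\ge m/3u$. Rescaling a feasible vector shows that $W(aL_0)\le aW(L_0)$ for $a\ge1$. Take $L_0=m/3u$. ∎

## 5. The Correlation-Constrained Method

**5.1. Performance of the Relaxation.** We can now state the main result.

**Theorem 5.1.** *Assume that the dictionary satisfies (2.1). Let $C$ be a coefficient matrix whose row-support lies in a set $\Lambda$ of at most $m$ atoms, and suppose that*
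$$
\|\Phi^*(S-\Phi C)\|_{\mathrm{row}}\le\gamma.
$$
*For example, $C$ may be $C_\Lambda$. Algorithm A solves $O(NK^2)$ convex programs, and its output has the following properties.*

- *The row-support of $B_\star$ lies in $\Lambda$.*
- *The error satisfies*
$$
\|B_\star-C\|_{\mathrm{row}}\le4\gamma W(L)\le\frac{168\,u\beta^2}{\theta^3m}\,\gamma M_m.
$$
- *Every index $\lambda$ with $\|c_\lambda\|>4\gamma W(L)$ belongs to the row-support of $B_\star$.*

*Proof.* Lemma 4.4 bounds the number of rounds, and computing $W(L)$ takes $N$ further programs. The same lemma shows that each row of $B$ outside $\Lambda$ has norm at most $2\gamma W(L)$, so Step 4 removes it.

A row that survives has error at most $2\gamma W(L)$. If row $\lambda$ is removed, then $\|c_\lambda\|\le\|b_\lambda\|+2\gamma W(L)\le4\gamma W(L)$. This proves the first error bound and the last assertion. Lemma 4.5 supplies the second error bound. ∎

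The hypothesis (2.1) holds, with suitable constants, whenever every set $T$ of $m$ atoms is independent and has $\mathrm{ERC}(T)>0$. Indeed, a kernel vector satisfies $v_T=-\Phi_T^\dagger\Phi v_{T^c}$, so $\|v_T\|_1\le(1-\mathrm{ERC}(T))\|v_{T^c}\|_1$. It also holds for restricted isometries, where the prefactor becomes an absolute constant.

**Corollary 5.2.** *Suppose that $\delta_{2m}\le0.6$. Then $\theta$ and $\beta/\sqrt m$ may be chosen as absolute constants, and the conclusions of Theorem 5.1 hold with*
$$
4\gamma W(L)\le c\,\gamma M_m\le c\,\gamma\max_{|T|\le m}\kappa(T).
$$
*The constant $c$ does not depend on $\Phi$, $m$, $K$, or the row norm.*

*Proof.* If $\delta=\delta_{2m}<4/\sqrt{41}$, then [FR13, Thm. 6.13 and its proof] gives
$$
\|h_T\|_2\le\rho\,m^{-1/2}\|h_{T^c}\|_1+\tau\|\Phi h\|_2
$$
for all $h$ and $|T|\le m$, where
$$
\rho=\frac{\delta}{\sqrt{1-\delta^2}-\delta/4},
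\qquad
\tau=\frac{\sqrt{1+\delta}}{\sqrt{1-\delta^2}-\delta/4}.
$$
For $\delta\le0.6$, we may use $\rho=12/13$ and $\tau=2$. The Cauchy–Schwarz inequality then yields (2.1) with $\theta=(1-\rho)/(1+\rho)$ and $\beta=2\tau\sqrt m/(1+\rho)$. Finally, use $u\le1.6$ and (2.2). ∎

We have not optimized the constants or the number of rounds. Where Tropp's theorem applies, his program is cheaper and its bound can be smaller. Algorithm A also needs $m$ and valid constants $\theta,\beta$ as inputs.

**5.2. Optimality.** The quantity $\gamma M_m$ is a lower bound for each individual dictionary, regardless of computational cost.

**Proposition 5.3.** *Suppose that any $m$ atoms are linearly independent. Call $(S,\Lambda)$ admissible if $|\Lambda|\le m$ and $\|\Phi^*(S-A_\Lambda)\|_{\mathrm{row}}\le\gamma$. Let $\widehat B$ be any function of $S$.*

- *Some admissible pair has $\|\widehat B(S)-C_\Lambda\|_{\mathrm{row}}\ge\gamma M_m/2$.*
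- *If $\operatorname{rowsupp}\widehat B(S)\subset\Lambda$ for all admissible pairs, then for one such pair $\widehat B$ misses a row of $C_\Lambda$ whose norm is $\gamma M_m$.*

*Proof.* Let $h$ attain $M_m$, and put $S=\gamma\,\Phi h\,e_1^*$. This signal matrix is admissible with $\Lambda=\operatorname{supp}h$, for which $C_\Lambda=\gamma he_1^*$. It is also admissible with $\Lambda=\emptyset$, because $\|Gh\|_\infty\le1$. The two coefficient matrices are at distance $\gamma M_m$, which proves the first claim. Under the hypothesis of the second claim, $\widehat B(S)=0$. ∎

Thus the error and the detection threshold in Corollary 5.2 are both optimal up to an absolute constant.

**5.3. Comparison with Simple Sparse Approximation.** The definition of $M_m$ involves only one signal. For a restricted isometry, the worst-case error with $K$ signals is therefore the same as with one, up to a constant. Corollary 5.2 shows that convex programming attains this error. Treating the columns separately does not give the same result. It leads to the noise measure $\sum_k\max_\omega|\langle r_k,\varphi_\omega\rangle|$, where $r_k$ are the residual columns. This can exceed $\max_\omega\sum_k|\langle r_k,\varphi_\omega\rangle|$ by a factor of order $\min\{K,N\}$.

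**5.4. Example: Identifying Noisy Sparse Signals.** Let $\Phi$ have independent uniform entries $\pm d^{-1/2}$, with $N\ge2m$ and $d\ge c_2m\log(\mathrm eN/m)$. By [FR13, Thm. 9.2], with probability at least $1-2\exp(-m)$,
$$
\delta_{2m}\le c_3\sqrt{m\log(\mathrm eN/m)/d}\le0.6.
$$
On this event, $\kappa(T)\le1+\sqrt m\,\delta_{2m}/(1-\delta_{2m})$ for all $|T|\le m$.

Suppose that we observe $K$ combinations of the same $m$ atoms, with coefficients of modulus one. The noise vectors $n_1,\dots,n_K$ may be chosen adversarially, subject to
$$
\frac1K\sum\nolimits_k|\langle n_k,\varphi_\omega\rangle|\le\eta
\qquad\text{for every }\omega.
$$
Use the $\ell_1$ row norm and $\gamma=\eta K$. Each true row has norm $K$, so Algorithm A finds the support exactly when
$$
\eta<\frac{c_4}{1+m\sqrt{\log(\mathrm eN/m)/d}}.
$$
Here $c_2,c_3,c_4$ are absolute constants. The conclusion holds for all supports, coefficients, noise vectors, and values of $K$ at once.

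For comparison, fix $\Lambda$ and condition on a full-rank $\Phi_\Lambda$. Each row of $\Phi_\Lambda^\dagger$ has Euclidean norm at least one. Khintchine's inequality gives $\mathbb E\,\mathrm{ERC}(\Lambda)\le1-m/\sqrt{2d}$, which is negative as soon as $m>\sqrt{2d}$.

## 6. The Penalty Method

Theorem 5.1 makes an assumption on all sets of $m$ atoms, whereas (1.1) concerns one set. This section weakens (1.1) while keeping both its local character and the conclusion (1.2).

**Algorithm B.** The inputs are $\Phi$, $S$, and parameters $0<t\le\gamma$. Start with $T=\emptyset$.

1. If $\|\Phi^*(S-A_T)\|_{\mathrm{row}}\le\gamma$, output $B_\star=C_T$.
2. Choose a row $z$ of $\Phi^*(S-A_T)$ with $\|z\|>\gamma$, and a vector $x$ with $\|x\|_*\le1$ and $zx=\|z\|$. Put $y=(S-A_T)x$.
3. Find a minimizer $b$ of $F(b)=\frac12\|y-\Phi b\|_2^2+t\|b_{T^c}\|_1$.
4. Add to $T$ an index $\omega\notin T$ that maximizes $|b_\omega|$. Return to Step 1.

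**6.1. Performance of the Relaxation.**

**Theorem 6.1.** *Let $\Lambda$ index $m$ linearly independent atoms, and let $P$ be the orthogonal projector onto their span. Suppose that $\alpha\in(0,1]$ and $\nu\ge0$ satisfy*
$$
\|\Phi_\Lambda^\dagger\Phi h\|_1\le(1-\alpha)\|h\|_1+\nu\|(I-P)\Phi h\|_2\tag{6.1}
$$
*for all $h$ supported outside $\Lambda$. Assume that*
$$
\|\Phi^*(S-A_\Lambda)\|_{\mathrm{row}}\le\gamma\,\alpha\,\frac{1-\xi}{1+\xi},
\qquad\text{where}\qquad
\xi=\sqrt{\frac{(m+1)\nu^2}{2\alpha+(m+1)\nu^2}}.\tag{6.2}
$$
*With $t=(1-\xi)\gamma$, Algorithm B executes Step 3 at most $m$ times, and*

- *the row-support of $B_\star$ lies in $\Lambda$;*
- *$\|B_\star-C_\Lambda\|_{\mathrm{row}}\le\gamma\,\kappa(\Lambda)$;*
- *every row of $C_\Lambda$ whose norm exceeds $\gamma\,\kappa(\Lambda)$ is selected.*

*Proof.* Assume that $T\subset\Lambda$ and that Step 1 does not stop. We show that the next index lies in $\Lambda$.

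Let $\eta$ denote the left-hand side of (6.2). Put
$$
r=(I-P)y=(S-A_\Lambda)x,\qquad h=b_{\Lambda^c},\qquad w=(I-P)\Phi h.
$$
Compare $b$ with $b'=b_\Lambda+\Phi_\Lambda^\dagger\Phi h$, which is supported on $\Lambda$ and satisfies $\Phi b'=P\Phi b$. The Pythagorean theorem and (6.1) give
$$
0\ge F(b)-F(b')\ge\tfrac12\|w\|_2^2-\operatorname{Re}\langle r,w\rangle+\alpha t\|h\|_1-t\nu\|w\|_2.\tag{6.3}
$$
Moreover, $|\langle r,w\rangle|=|\langle r,\Phi h\rangle|\le\eta\|h\|_1$, and $\eta\le\alpha t/(1+\xi)$.

If $\nu=0$, these inequalities force $w=0$, after which (6.3) forces $h=0$. If $\nu>0$, they give $\alpha t\,\xi(1+\xi)^{-1}\|h\|_1\le t^2\nu^2/2$. In either case, the definitions of $t$ and $\xi$ lead to
$$
(m+1)\|h\|_1\le\xi\gamma.\tag{6.4}
$$

By the optimality conditions, $y-\Phi b$ is orthogonal to the atoms in $T$, and $\|\Phi^*(y-\Phi b)\|_\infty\le t$. The vector $y$ is also orthogonal to those atoms. If $P_T$ projects onto their span, it follows that $\Phi b=(I-P_T)\Phi b_{T^c}$. Hence
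$$
\gamma<\|\Phi^*y\|_\infty\le t+\|\Phi b\|_2\le t+\|b_{T^c}\|_1.
$$
Thus $\|b_{T^c}\|_1>\xi\gamma$, and (6.4) yields $\|b_{\Lambda\setminus T}\|_1>m\|h\|_1$. Some entry in $\Lambda\setminus T$ is therefore strictly larger in modulus than every entry outside $\Lambda$. The next index belongs to $\Lambda\setminus T$.

The algorithm must stop after at most $m$ selections. At that point,
$$
C_\Lambda-C_T=(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\Phi_\Lambda^*(S-A_T).
$$
The stopping rule gives the error bound, which implies the last assertion. ∎

**6.2. Comparison with the Exact Recovery Condition.** If $\mathrm{ERC}(\Lambda)>0$, we may take $\alpha=\mathrm{ERC}(\Lambda)$ and $\nu=0$. For the $\ell_1$ row norm, (6.2) is then exactly (1.1), and the conclusion is exactly (1.2). We omit the boundary case $\mathrm{ERC}(\Lambda)=0$, where a repeated atom makes the support unidentifiable.

The compactness argument of Section 2 shows that (6.1) holds for some $\alpha,\nu$ precisely when $\|v_\Lambda\|_1<\|v_{\Lambda^c}\|_1$ for all nonzero $v\in\ker\Phi$. Theorem 6.1 therefore covers every support on which noiseless $\ell_1$ minimization always succeeds. When $\nu^2$ is of order $m$ and $\alpha$ is constant, however, (6.2) loses a factor of order $m^2$. Algorithm A avoids this loss.

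## 7. Comparison with Previous Work

The closest result is Tropp's theorem [Tro06], together with its greedy counterpart [TGS06]. Chen and Huo [CH06] treat general row norms for noiseless signals under coherence conditions. Negahban and Wainwright [NW11] analyze Tropp's penalty under random noise. For deterministic dictionaries they retain a condition of ERC type, and their results for Gaussian dictionaries concern a fixed coefficient matrix. Determe et al. [DLJH16] obtain restricted isometry conditions for the greedy method, with $\delta$ of order $m^{-1/2}$.

Constant restricted isometry bounds are known to suffice for Euclidean rows [EM09], as are restricted eigenvalue conditions [LPGT11]. For one signal or for Euclidean rows, the sparsity estimates in [ZH08, WH10] lead to row-wise bounds in terms of $\kappa(T)$ with $|T|=O(m)$. The $\ell_\infty$ row norm can be handled one column at a time. We do not regard these cases as the novelty here. To our knowledge, Theorem 5.1 is the first efficient guarantee in Tropp's norms that holds at a constant restricted isometry bound and loses nothing as $K$ or $N$ grows. Work that exploits random coefficients [ER10] or large rank [DE12] is complementary, since we assume neither.

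Moduli related to $W$ appear in the sup-norm analyses of [YZ10, JN11, TN15]. Juditsky et al. [JKNP12] allow general block norms under hypotheses placed on the block problem itself. Our hypothesis (2.1) concerns vectors only.

Several of our tools are borrowed. The constraint defining $\mathcal F$ is that of the Dantzig selector [CT07], and Lemma 4.3 is a standard null space argument. The averaging in Lemma 4.2 follows [FG10, LL11]. Replacing sign vectors by positive semidefinite matrices with bounded diagonal is the relaxation of [Nes98, AN06]. A similar interplay between trimmed sums and semidefinite matrices occurs in robust mean estimation [CDG19]. The progress argument (4.1) goes back to [Agm54, MS54].

Algorithm B combines the outer loop of [TGS06], a reduction to one signal in the spirit of [ME08], and the unpenalized partial support of [VL10].

The principal new ingredient is the concave tail test in Algorithm A. It either certifies every Euclidean seminorm in the family at once or identifies a relaxation that makes progress. We do not know whether one explicit convex program of polynomial size can attain the bound in Corollary 5.2.
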